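# A Short Proof of the Cycle Criterion for Diagnosability of Discrete-Event Systems under LTL Sensor Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the verification of diagnosability for finite-state discrete-event systems whose unreliable sensors obey a linear temporal logic (LTL) formula $\varphi$. Dong, Yin and Li showed that $\varphi$-diagnosability fails exactly when their verification system has a reachable cycle that meets an accepting state and moves its first component. We give a short, self-contained proof of this theorem, with no added assumption. Both directions come from one observation: a finite path can be mistaken for normal behavior if and only if it lifts to a run of the verification system whose second component stays normal and feasible. One use of the pigeonhole principle then completes the argument. For a $\varphi$-diagnosable system, the proof also bounds the detection delay, counted in visits to faulty accepting states. A family of examples attains this bound.

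## I. Introduction

### A. Background and Motivation

A monitor for an engineering system must infer faults from sensor readings, and these readings may be lost or corrupted. For discrete-event systems (DES), *diagnosability* expresses that the inference eventually succeeds after every fault [1]. Whether it holds depends on what is known about the sensors. A sensor that may stay silent forever can hide a fault that a recovering sensor would reveal.

Dong, Yin and Li [2] express such knowledge by an LTL formula $\varphi$, imposed on the non-deterministic observation model of Takai and Ushio [3]. Their notion of $\varphi$-diagnosability covers intermittent and permanent failures, bounded losses, dwell-times and output fairness. The verification of all these cases rests on their main result [2, Theorem 2], which reduces the question to a cycle search. Our purpose is to simplify the proof of that result.

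### B. Literature Review on Cycle Criteria

Testing diagnosability on two synchronized copies of the plant goes back to Jiang, Huang, Chandra and Kumar [4] and to Yoo and Lafortune [5]. Cassez and Tripakis [6] allow silent loops by reducing the test to Büchi emptiness, with an extra bit recording whether the faulty copy has just moved. Cassez [7] reviews this reduction and the quadratic delay bound that follows from it. Zhang [8] gives a concurrent-composition method that needs neither liveness nor the absence of silent loops. These finite-automaton criteria place no acceptance condition on the executions of the plant.

For systems with fairness conditions, Germanos, Haar, Khomenko and Schwoon [9] treat weakly fair Petri nets and require fairness only of the faulty execution. Bittner et al. [10] and Bozzano et al. [11] study fair transition systems, where counterexamples are represented by ribbon-shaped paths. Dong, Gao, Yin and Li [12] verify the special case of output fairness using sets of estimated states.

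The closest work is [2] itself, which contains the only earlier proof of its criterion that we know. To find a cycle, that proof selects a recurrent accepting state, passes from paths to strings and back to a run, and counts pairs formed by an event and a state. For the converse, it extracts two strings from the cycle, analyzes each, and matches their prefixes.

### C. Our Approach and Contributions

We keep the automaton *path* throughout, instead of the string that it spells. A path already records its visits to accepting states. We show that it is ambiguous exactly when it has a *lift* to the verification system, and a lift carries those visits with it. The lift of a path with many such visits contains the required cycle. Conversely, going around the cycle forever lifts every finite initial segment of a faulty accepted path.

Thus one lemma serves both directions, and the selection of a recurrent state, the counting of events and the matching of prefixes are no longer needed. The remaining count is exact in the worst case.

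The theorem and the two constructions in its statement are due to [2]. Interleaving two executions with equal outputs, and obtaining a cycle from a repeated product state, are classical ideas [4]–[7] that [2] also uses. Our contribution is the shorter derivation and the sharp bound that comes with it. No result of [2] is used in the proof.

### D. Organization

Section II fixes the model and defines $\varphi$-diagnosability. Section III presents the constructions, the lifting lemma and the main theorem. Section IV applies the theorem to detection delays, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Systems with Unreliable Sensors

Let $G=(Q,\Sigma,\delta,q_0)$ be a finite deterministic automaton with partial transition function $\delta$ and fault events $\Sigma_F\subseteq\Sigma$. The sensors are described by a map
$$\mathcal O:Q\times\Sigma\to 2^{\Delta\cup\{\varepsilon\}},$$
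which lists the possible readings of each transition. Here $\Delta$ is the output alphabet and $\varepsilon$ is the empty string.

An *extended event* is a triple $(q,\sigma,o)\in\Sigma_e=Q\times\Sigma\times(\Delta\cup\{\varepsilon\})$. It is *silent* if $o=\varepsilon$. A finite or infinite extended string
$$s=(q_0,\sigma_0,o_0)(q_1,\sigma_1,o_1)\cdots$$
is *generated by $G$* if $q_0\xrightarrow{\sigma_0}q_1\xrightarrow{\sigma_1}\cdots$ is an execution of $G$ and $o_i\in\mathcal O(q_i,\sigma_i)$ for every $i$. Its *output* $\Theta_\Delta(s)$ is the concatenation $o_0o_1\cdots$. The string is *faulty* if some $\sigma_i$ lies in $\Sigma_F$, and *normal* otherwise.

Silent cycles and observable faults are allowed. The liveness of $G$, assumed in [2], is not needed.

### B. Sensor Constraints

Fix a finite set $\mathcal{AP}$ of atomic propositions, a map $\mathsf{label}:\Sigma_e\to2^{\mathcal{AP}}$, and an LTL formula $\varphi$ over $\mathcal{AP}$. Applying $\mathsf{label}$ to each letter of an extended string gives its *trace*. Let $\mathcal L_e^\varphi(G)$ consist of the infinite extended strings generated by $G$ whose traces satisfy $\varphi$. Write $\overline{\mathcal L_e^\varphi(G)}$ for the set of their finite prefixes.

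Fix also any finite non-deterministic Büchi automaton
$$\mathcal B=(X,X_0,2^{\mathcal{AP}},\xi,X_m)$$
for $\varphi$, with transition function $\xi:X\times2^{\mathcal{AP}}\to2^X$. This means that an infinite word satisfies $\varphi$ exactly when it can be read along a path of $\mathcal B$ that starts in $X_0$ and visits $X_m$ infinitely often. Every LTL formula has such an automaton [13, Chapter 5]. We use nothing else about LTL.

### C. Diagnosability under Sensor Constraints

**Definition 1 ($\varphi$-Diagnosability [2]).** A finite extended string $t$ is *ambiguous* if
$$\Theta_\Delta(t)=\Theta_\Delta(w)\quad\text{for some normal }w\in\overline{\mathcal L_e^\varphi(G)}.$$
The system $G$ is *$\varphi$-diagnosable* if every faulty string in $\mathcal L_e^\varphi(G)$ has a finite prefix that is not ambiguous.

"Not ambiguous" is precisely the condition called $\varphi$-diag in [2].

**Remark 1.** A diagnoser that avoids false alarms must stay quiet on every ambiguous string, and it may raise an alarm on all other strings. Hence some such diagnoser eventually reports every fault if and only if $G$ is $\varphi$-diagnosable. This is the argument of [2, Theorem 1].

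**Example 1.** Let $G_1$ have initial state $1$ and transitions
$$1\xrightarrow{u}1,\qquad 1\xrightarrow{f}2,\qquad 2\xrightarrow{a}2.$$
The event $u$ and the fault $f$ are silent, and $\mathcal O(2,a)=\{a,\varepsilon\}$. We abbreviate the four extended events that can occur as $u,f,a^a,a^\varepsilon$. Let the proposition $\ell$ hold only on the lost reading $a^\varepsilon$. The constraint $\varphi=\Box\Diamond\neg\ell$, read "infinitely often not $\ell$", excludes a permanent loss of readings.

## III. Verification of $\varphi$-Diagnosability

### A. Observation Constrained System

The first construction runs $G$ together with a fault flag and $\mathcal B$.

**Definition 2 (Observation Constrained System [2]).** The states of $T$ are triples $(q,l,x)\in Q\times\{0,1\}\times X$, and its initial states form the set $Q_{0,T}=\{q_0\}\times\{0\}\times X_0$. For $e=(q,\sigma,o)$ with $\delta(q,\sigma)$ defined and $o\in\mathcal O(q,\sigma)$, it has the transitions
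$$(q,l,x)\xrightarrow{e}(\delta(q,\sigma),l',x'),\qquad x'\in\xi(x,\mathsf{label}(e)),$$
where $l'=1$ if $\sigma\in\Sigma_F$ and $l'=l$ otherwise. We keep only the reachable states and call their set $Q_T$. A state is *accepting* if $x\in X_m$.

A path is *initial* if it starts in an initial state; paths of length zero are allowed. A path *spells* its sequence of events, and its output is the output of that string. An infinite path is *accepted* if it visits accepting states infinitely often. A state is *feasible* if an accepted path starts there. Put
$$\mathcal F=\{\text{accepting states with flag }1\},\qquad
\mathcal N=\{\text{feasible states with flag }0\}.$$
In the notation of [2], these are $Q_{m,T}\cap Q_{F,T}$ and $Q_{feas,T}\cap Q_{N,T}$. The next lemma unpacks these definitions.

**Lemma 1.**

1. The faulty strings in $\mathcal L_e^\varphi(G)$ are exactly the strings spelled by initial paths of $T$ that visit $\mathcal F$ infinitely often.
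2. The normal strings in $\overline{\mathcal L_e^\varphi(G)}$ are exactly the strings spelled by finite initial paths of $T$ that end in $\mathcal N$.
3. A path of $T$ that ends in $\mathcal N$ lies entirely in $\mathcal N$.

**Example 2.** In Example 1, let $\mathcal B$ have states $x$ and $y$, with only $x$ initial and only $x$ accepting. It moves to $y$ when $\ell$ holds and to $x$ otherwise. Then $T$ has the states $\alpha=(1,0,x)$, $\beta=(2,1,x)$ and $\gamma=(2,1,y)$. From $\alpha$, the event $u$ leads to $\alpha$ and $f$ leads to $\beta$. From both $\beta$ and $\gamma$, the event $a^a$ leads to $\beta$ and $a^\varepsilon$ leads to $\gamma$. Thus $\mathcal F=\{\beta\}$ and $\mathcal N=\{\alpha\}$.

### B. Verification Structure and Lifts

The second construction runs two copies of $T$ with a common output.

**Definition 3 (Verification System [2]).** The system $V$ has states $Q_T\times Q_T$, initial states $Q_{0,T}\times Q_{0,T}$ and accepting states
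$$Q_{m,V}=\mathcal F\times\mathcal N.$$
Its transitions, called *steps*, are:

- $(p,r)\xrightarrow{(e,\varepsilon)}(p',r)$, when $p\xrightarrow{e}p'$ in $T$ and $e$ is silent;
- $(p,r)\xrightarrow{(\varepsilon,e')}(p,r')$, when $r\xrightarrow{e'}r'$ in $T$ and $e'$ is silent;
- $(p,r)\xrightarrow{(e,e')}(p',r')$, when $p\xrightarrow{e}p'$ and $r\xrightarrow{e'}r'$ in $T$ and $\Theta_\Delta(e)=\Theta_\Delta(e')\neq\varepsilon$.

A step *moves* a component if the corresponding entry of its event pair is not $\varepsilon$. In particular, taking a silent transition or a self-loop of $T$ counts as moving.

Paths of $V$ are called *runs*. A *cycle* is a finite run that ends where it starts, and it is *reachable* if an initial run leads to it. Along a run $\pi$, the moves of component $i$ form a path $\theta_i(\pi)$ of $T$.

**Definition 4 (Lift).** A *lift* of a finite initial path $\rho$ of $T$ is a finite initial run $\pi$ of $V$ that stays in $Q_T\times\mathcal N$ and satisfies $\theta_1(\pi)=\rho$.

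**Lemma 2 (Lifting).** A finite initial path of $T$ spells an ambiguous string if and only if it has a lift.

Informally, the second component of a lift supplies a fault-free explanation of the readings, one step at a time.

### C. Checking $\varphi$-Diagnosability

We can now state the main theorem. The equivalence of (a) and (c) is [2, Theorem 2]. Condition (b) is the intermediate step of our proof.

**Theorem 1.** For any finite system $G$, observation map $\mathcal O$, fault set $\Sigma_F$, sensor constraint $\varphi$ and automaton $\mathcal B$ as in Section II, the following are equivalent.

- **(a)** $G$ is not $\varphi$-diagnosable.
- **(b)** Some finite initial path of $T$ spells an ambiguous string and visits $\mathcal F$ more than $|\mathcal F|\,|\mathcal N|$ times.
- **(c)** $V$ has a reachable cycle that contains a state of $Q_{m,V}$ and a step moving the first component.

The point is that a transition into $\mathcal F$ lifts to a step meeting both requirements of (c) at once: it moves the first component, and it ends in $Q_{m,V}$. It therefore suffices that two such steps end in the same state.

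**Example 3.** In Example 2, the path $\alpha\xrightarrow{f}\beta\xrightarrow{a^\varepsilon}\gamma$ has the lift
$$(\alpha,\alpha)\xrightarrow{(f,\varepsilon)}(\beta,\alpha)\xrightarrow{(a^\varepsilon,\varepsilon)}(\gamma,\alpha).$$
The only accepting state of $V$ is $(\beta,\alpha)$. On a cycle through it, the second component stays at $\alpha$ and emits nothing. The first component cannot move and come back to $\beta$ without emitting $a$. Hence (c) fails, and $G_1$ is $\varphi$-diagnosable. The self-loop $(\varepsilon,u)$ at $(\beta,\alpha)$ shows why (c) must ask the first component to move.

**Remark 2.** The proof in [2] uses two properties of $V$ that are stated there for strings. Since $T$ is non-deterministic, a string does not determine which states are visited. The counting argument really needs a prescribed path in the first component, and membership in $\mathcal N$ at all intermediate positions of the second. Lemma 2 provides both directly.

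## IV. Application to Detection Delays

As noted in [2], $\varphi$-diagnosability does not in general bound the number of events between a fault and its detection. In Example 1, for instance, $f(a^\varepsilon)^k$ is ambiguous for every $k$. Condition (b) shows that a uniform bound does exist when time is counted in visits to $\mathcal F$.

**Corollary 1.** Suppose that $G$ is $\varphi$-diagnosable, and put $K=|\mathcal F|\,|\mathcal N|$.

1. A finite initial path of $T$ that spells an ambiguous string visits $\mathcal F$ at most $K$ times.
2. If every state of $\mathcal B$ is accepting, then for each faulty $s\in\mathcal L_e^\varphi(G)$, the prefix of $s$ ending $K$ events after its first fault is not ambiguous.

This extends the classical quadratic delay bound [5], [7]. For comparison, the proof in [2] waits for more than $|\Sigma_e|(|\Sigma_e|+1)|Q_T|$ visits to a single state. The next example shows that $K$ cannot be lowered for any positive values of $|\mathcal F|$ and $|\mathcal N|$.

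**Example 4.** Let $m,n\geq1$. Take states $r_1,\dots,r_n,p_1,\dots,p_m$, with $r_1$ initial, and transitions
$$r_i\xrightarrow{b}r_{i+1}\ \ (i<n),\qquad r_n\xrightarrow{c}r_n,\qquad r_1\xrightarrow{f}p_1,$$
$$p_j\xrightarrow{u}p_{j+1}\ \ (j<m),\qquad p_m\xrightarrow{b}p_1.$$
The event $u$ and the fault $f$ are silent, while $b$ and $c$ always output themselves. Let $\varphi=\mathtt{true}$, with a one-state automaton $\mathcal B$. Then $T$ is a copy of the plant, $|\mathcal F|=m$ and $|\mathcal N|=n$.

The only infinite faulty string is $f(u^{m-1}b)^\omega$. A prefix of it is ambiguous exactly when it contains fewer than $n$ occurrences of $b$, so the system is $\varphi$-diagnosable. The ambiguous prefix $f(u^{m-1}b)^{n-1}u^{m-1}$ has $mn$ events, and each leads to a state of $\mathcal F$. Both bounds of Corollary 1 are therefore attained.

## V. Conclusion

We have derived the cycle criterion of Dong, Yin and Li, in its full generality, from a lifting lemma for finite paths and one count of product states. The same count gives a sharp detection bound for $\varphi$-diagnosable systems, measured in visits to faulty accepting states. Since the formula enters only through $\mathcal B$, the proof applies unchanged to any sensor constraint given by a finite Büchi automaton.

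## References

[1] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis. Diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control*, 40(9):1555–1575, 1995.

[2] W. Dong, X. Yin, and S. Li. A uniform framework for diagnosis of discrete-event systems with unreliable sensors using linear temporal logic. arXiv:2204.13057, 2022. Numbering and comparisons refer to this version.

[3] S. Takai and T. Ushio. Verification of codiagnosability for discrete event systems modeled by Mealy automata with nondeterministic output functions. *IEEE Transactions on Automatic Control*, 57(3):798–804, 2012.

[4] S. Jiang, Z. Huang, V. Chandra, and R. Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control*, 46(8):1318–1321, 2001.

[5] T.-S. Yoo and S. Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. *IEEE Transactions on Automatic Control*, 47(9):1491–1495, 2002.

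[6] F. Cassez and S. Tripakis. Fault diagnosis with static and dynamic observers. *Fundamenta Informaticae*, 88(4):497–540, 2008.

[7] F. Cassez. A note on fault diagnosis algorithms. arXiv:1004.2764, 2010.

[8] K. Zhang. A unified concurrent-composition method to state/event inference and concealment in discrete-event systems. arXiv:2111.02824, 2021.

[9] V. Germanos, S. Haar, V. Khomenko, and S. Schwoon. Diagnosability under weak fairness. *ACM Transactions on Embedded Computing Systems*, 14(4), Article 69, 2015.

[10] B. Bittner, M. Bozzano, A. Cimatti, M. Gario, S. Tonetta, and V. Vozarova. Diagnosability of fair transition systems. *Artificial Intelligence*, Article 103725, 2022.

[11] M. Bozzano, A. Cimatti, S. Tonetta, and V. Vozarova. Searching for ribbon-shaped paths in fair transition systems. In *Tools and Algorithms for the Construction and Analysis of Systems*, 2022.

[12] W. Dong, S. Gao, X. Yin, and S. Li. Fault diagnosis of discrete-event systems under non-deterministic observations with output fairness. arXiv:2204.02617, 2022.

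[13] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

## Appendix

*Proof of Lemma 1.* An initial path of $T$ amounts to a string generated by $G$ together with a path of $\mathcal B$ from $X_0$ that reads its trace. So the accepted initial paths spell exactly $\mathcal L_e^\varphi(G)$. Their finite initial segments are exactly the initial paths that end in feasible states. The flag equals $1$ precisely from the first fault onward, which gives (1) and (2). Part (3) holds because the flag never decreases and every predecessor of a feasible state is feasible. ∎

*Proof of Lemma 2.* If $\pi$ is a lift of $\rho$, then $\theta_2(\pi)$ is an initial path that ends in $\mathcal N$ and has the same output as $\rho$. By Lemma 1(2), $\rho$ spells an ambiguous string.

Conversely, suppose that $\rho$ spells an ambiguous string. Lemma 1(2),(3) give a finite initial path $\eta$ inside $\mathcal N$ with the same output. Traverse $\rho$ and $\eta$ together, keeping the outputs of their remaining parts equal. If one remaining part begins with a silent transition, take that transition alone. Otherwise both parts are empty and we stop, or both begin with the same output symbol and we advance both. Each advance is a step of $V$, and the resulting run is a lift of $\rho$. ∎

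*Proof of Theorem 1.*

(a) ⇒ (b). Take a faulty $s\in\mathcal L_e^\varphi(G)$ all of whose finite prefixes are ambiguous. By Lemma 1(1), it is spelled by an initial path that visits $\mathcal F$ infinitely often. A long enough initial segment of this path satisfies (b).

(b) ⇒ (c). Lift the path by Lemma 2. No initial state lies in $\mathcal F$, so more than $|\mathcal F\times\mathcal N|$ steps of the lift move the first component and end in $\mathcal F\times\mathcal N$. Two of them end in the same state. The part of the lift after the earlier step, up to and including the later one, is the required cycle.

(c) ⇒ (a). Follow an initial run to the cycle and repeat the cycle forever, obtaining a run $\pi$. In each turn, the first component traverses a closed path of positive length through $\mathcal F$. By Lemma 1(1), $\theta_1(\pi)$ spells a faulty string $s\in\mathcal L_e^\varphi(G)$. The second component is in $\mathcal N$ at some point of every turn, hence always, by Lemma 1(3). So every finite initial segment of $\theta_1(\pi)$ is lifted by an initial segment of $\pi$. By Lemma 2, every finite prefix of $s$ is ambiguous. ∎
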